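\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{pot}{Potential Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{The Exact Trade-off Between the Number of Pairwise Comparisons and the Accuracy of Weights under Small Bounded Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best-worst method derives the weights of $n$ criteria from $2n-3$ pairwise comparisons. We determine the accuracy attainable with any number $q$ of comparisons by deterministic procedures that know the best and the worst criterion and may choose each comparison from the earlier answers. Suppose that no weight ratio exceeds $S$, and that the answers are real numbers with absolute error at most a known $\epsilon$. As $\epsilon\to0$, the least worst-case error in the weight ratios is $(K+o(1))\epsilon$, where $K$ is a step function of $q$. For $n\geq6$ and $S>2$, the constant $K$ equals $S+1$ from $q=n-1$ on. It drops to $3$ exactly at $q=2n-3$, to $2$ exactly at $q=\lfloor(n+1)^2/4\rfloor-2$, and to $2-2/n$ at $q=n(n-1)/2$. The first drop is achieved by the best-worst comparisons with a closed-form rule whose error is at most $3\epsilon$ for every $\epsilon$. No choice of optimal weights of the nonlinear best-worst model achieves it. The second drop requires adaptivity. We prove the corresponding formula for all $n\geq3$ and a class of error measures that includes absolute and multiplicative deviation. For answers rounded to the scale $1,\ldots,S$, we show that $2n-3$ comparisons give error at most $3/2$, while $2n-4$ comparisons cannot guarantee error $S/11$.
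\end{abstract}

\section{Introduction}
In Multi-Criteria Decision-Making (MCDM), the weights of the criteria are often obtained by asking a Decision-Maker (DM) for ratios of importance. Weighting methods differ in how many ratios they request. Rating all criteria against one reference, as in SMARTS \cite{edwards}, takes $n-1$ judgments. The AHP \cite{saaty} takes all $n(n-1)/2$. The Best-Worst Method (BWM) of Rezaei \cite{rezaei15} compares every criterion with the most and the least important one, which takes $2n-3$.

Much of the theory of BWM concerns the processing of these $2n-3$ numbers. The original nonlinear model minimizes the largest absolute deviation between judgments and weight ratios. Rezaei \cite{rezaei16} described its multiple optima by intervals, Brunelli and Rezaei \cite{brunelli} introduced a multiplicative model, and Liang et al.\ \cite{liang} gave consistency thresholds. Wu et al.\ \cite{wu} solved the nonlinear model analytically for the Saaty scale. Ratandhara and Kumar \cite{rk}, whose paper is our starting point, solved it for arbitrary scales and aggregated group judgments. Their formulas show exactly how well weights can fit the comparisons that were made. The purpose of the method, however, is to make the other comparisons unnecessary, and the fit does not tell us how far it succeeds.

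The choice of comparisons has its own literature, surveyed in \cite{csato}. The closest earlier work is that of Aguilar and Kreinovich \cite{aguilar}, who explained theoretically why the best and the worst object are the most accurate references. Tsyganok et al.\ \cite{tsyganok} compared the stability of the best-worst pattern with that of other ranking-dependent patterns. Boz\'oki et al.\ \cite{bozoki} recommended regular comparison graphs of small diameter, since errors accumulate along paths. Adaptive questioning goes back to Harker \cite{harker}, and Calvo Pascual and Mazurek \cite{calvo} recently proposed an adaptive heuristic for finding the best alternative under log-normal errors. Shah et al.\ \cite{shah} obtained minimax bounds, up to constant factors, for fixed comparison graphs with random errors. In numerical linear algebra, Goreinov and Tyrtyshnikov \cite{goreinov} showed that the row and column through a largest entry of a matrix give a rank-one approximation within a factor $4$ of the best in the entrywise maximum norm. The best-worst comparisons form such a row and column. To our knowledge, the following questions have remained open.
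\begin{enumerate}[(i)]
\item Which rule extracts the most accurate weights from the best-worst comparisons, and is the nonlinear model such a rule?
\item Can fewer than $2n-3$ comparisons be as accurate if they are chosen adaptively?
\item How many comparisons are needed to be more accurate than BWM?
\end{enumerate}

In this work, we answer these questions for bounded judgment errors. Theorem \ref{main} gives, for every number of comparisons, the exact factor by which the best deterministic adaptive procedure amplifies small errors in the worst case. For absolute errors on the range $[1,9]$ and $n\geq6$, this factor takes only the finite values $10$, $3$, $2$ and $2-2/n$. The best-worst comparisons attain $3$ through a new closed-form rule. With one comparison fewer, no procedure does better than $10$. To do better than $3$, a procedure needs $\lfloor(n+1)^2/4\rfloor-2$ comparisons, and that number already gives $2$.

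The minimax formulation and the use of indistinguishable inputs come from optimal recovery \cite{micchelli}. Our lower bounds use an adversary that merges blocks of criteria, a device familiar from the majority problem \cite{saks}. The upper bound $2$ rests on an inequality for cycles (Proposition \ref{cycle}).

Section 2 sets up the model, and Section 3 illustrates the open questions with examples. Section 4 contains the results and proofs. Section 5 applies them to the size of a questionnaire, and Section 6 concludes.

\section{Preliminaries}
This section defines the accuracy of a procedure and recalls the nonlinear BWM.

\subsection{Basic Concepts and Results}
Let $C=\{1,\ldots,n\}$, $n\geq3$, be the set of criteria, with best criterion $b$ and worst criterion $w\neq b$, and let $D=C\setminus\{b,w\}$. The $2n-3$ pairs containing $b$ or $w$ are the \emph{best-worst pairs}. Let $S>1$ be the largest value of the scale, and put $\ell=\log S$.

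We describe a weight set by the vector $x$ with $x_i=\log w_i$. Adding a constant to all coordinates does not change the normalized weights. The vector $x$ is \emph{admissible} if
\[
x_w\leq x_i\leq x_b\leq x_w+\ell\quad\text{for all }i\in C.
\]

\begin{definition}
A \emph{deviation function} is an odd, continuously differentiable function $h:\mathbb R\to\mathbb R$ whose derivative is positive and nondecreasing on $[0,\infty)$. We put
\[
\kappa=\frac{h'(\ell)}{h'(0)},\qquad
\Delta(\hat x,x)=\max_{i,j\in C}\big|h(\hat x_i-\hat x_j)-h(x_i-x_j)\big|,
\]
and call $\Delta(\hat x,x)$ the \emph{error} of the estimate $\hat x$.
\end{definition}

The main example is the \emph{absolute deviation}, $h(s)=\sgn(s)(e^{|s|}-1)$, for which $\kappa=S$. Here $|h(\log a)-h(\log a')|=|a-a'|$ for $a,a'\geq1$, which is the deviation used by the nonlinear BWM on every scale. Ratios below $1$ are treated through their reciprocals, so that $\ldots,\frac13,\frac12,1,2,3,\ldots$ are equally spaced. The choice $h(s)=s$ gives the multiplicative deviation of \cite{brunelli} in logarithmic form, with $\kappa=1$.

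An \emph{answer} for the pair $\{i,j\}$ is a real number $a_{ij}=1/a_{ji}\in[1/S,S]$, where $a_{bi}\geq1$ and $a_{iw}\geq1$. We write $\alpha_{ij}=\log a_{ij}$ and $a_{ii}=1$. The answer is \emph{$\epsilon$-accurate} for $x$ if
\[
|h(\alpha_{ij})-h(x_i-x_j)|\leq\epsilon.
\]
The $\epsilon$-accurate answers form an interval. The model therefore also covers the geometric mean of the answers of several DMs who are $\epsilon$-accurate for the same $x$.

\begin{definition}
A \emph{procedure with budget $q$} is a deterministic rule that, knowing $n,b,w,S,h$ and $\epsilon$, asks at most $q$ distinct pairs and returns a vector $\hat x\in\mathbb R^n$. Each pair may depend on the earlier answers. The procedure is \emph{fixed} if its pairs are chosen in advance. Its \emph{worst-case error} is the supremum of $\Delta(\hat x,x)$ over all admissible $x$ and all answers that are $\epsilon$-accurate for $x$. The infimum of the worst-case errors of procedures with budget $q$ is denoted by $R(q,\epsilon)$.
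\end{definition}

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\epsilon\to0$ with $n,S,h$ fixed. They are uniform in the true weights, the answers and the procedure. We use one standard result.

\begin{pot}[{\cite[Chapter 8]{schrijver}}]
Let the arcs of a finite directed graph have real lengths $c(i,j)$. If no directed cycle has negative length, then there are numbers $p_i$ with $p_j-p_i\leq c(i,j)$ for every arc $(i,j)$.
\end{pot}

\subsection{Nonlinear BWM}
Given $A_b=(a_{b1},\ldots,a_{bn})$ and $A_w=(a_{1w},\ldots,a_{nw})^T$, the nonlinear BWM \cite{rezaei15} chooses positive weights with sum $1$ that minimize
\begin{equation}\label{nonlinear}
\max_{i\in C}\max\left\{\left|\frac{w_b}{w_i}-a_{bi}\right|,\left|\frac{w_i}{w_w}-a_{iw}\right|\right\}.
\end{equation}
We denote the minimum by $\epsilon^*$. Ratandhara and Kumar \cite{rk} proved that $\epsilon^*$ is the largest of the numbers
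\begin{equation}\label{rkformula}
\left|\frac{a_{bi}+a_{iw}+1-\sqrt{(a_{bi}+a_{iw}+1)^2-4(a_{bi}a_{iw}-a_{bw})}}{2}\right|,\qquad
\frac{|a_{bi}a_{iw}-a_{bj}a_{jw}|}{a_{bi}+a_{iw}+a_{bj}+a_{jw}},
\end{equation}
where $i,j\in D$. If $a_{bi}a_{iw}<a_{bw}$, the first number is the positive root $\eta$ of $(a_{bi}+\eta)(a_{iw}+\eta)=a_{bw}-\eta$.

\section{Research Gap}
The following examples use the absolute deviation, $S=9$ and $\epsilon=1/2$. The DM does no more than round the true ratios to a nearest integer.

\medskip\noindent(i)\quad\textbf{A good fit does not imply accurate weights.}

\medskip\noindent\textbf{Example 1:} Let the true weights be $(0.51,0.34,0.09,0.06)$, and let $A_b=(1,1,6,8)$ and $A_w=(8,6,1,1)^T$. By \eqref{rkformula}, $\epsilon^*=3\sqrt2-4=0.2426$. The only optimal weight set is proportional to $(8-\epsilon^*,6+\epsilon^*,1+\epsilon^*,1)$. It gives $w_2/w_3=5.0237$, whereas the true ratio is $3.7778$. The error exceeds $5\epsilon^*$.

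\medskip\noindent(ii)\quad\textbf{The cost of fewer comparisons is unknown.}

\medskip\noindent In Example 1, the vector $A_w$ alone gives $w_1/w_3=8$ instead of $5.6667$, so the second vector is useful. This does not show that all $2n-3$ comparisons are needed, since an interviewer could use the early answers to choose better questions.

\medskip\noindent(iii)\quad\textbf{The value of further comparisons is unknown.}

\medskip\noindent\textbf{Example 2:} The vectors $A_b=(1,1,8,9)$ and $A_w=(9,8,1,1)^T$ are $\epsilon$-accurate for the weight sets proportional to $(8.5,8.5,1,1)$ and $(9,7.5,1.2,1)$. These have $w_2/w_3=8.5$ and $6.25$ respectively. Every rule therefore errs by at least $2.25\epsilon$ on one of them. If all pairs are asked, any weight set compatible with the answers has error at most $2\epsilon$. So further comparisons can help, but it is not clear how many are required for general $n$.

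\section{An Analytical Framework for the Accuracy of Pairwise Comparisons}
Put
\[
N_n=\frac{n(n-1)}2,\qquad Q_n=\max\left\{2n-3,\ \left\lfloor\frac{(n+1)^2}{4}\right\rfloor-2\right\}.
\]
Note that $Q_n>2n-3$ exactly when $n\geq6$.

\begin{theorem}\label{main}
For every $n\geq3$, every $S>1$ and every deviation function $h$,
\[
\lim_{\epsilon\to0}\frac{R(q,\epsilon)}{\epsilon}=
\begin{cases}
\infty&\text{if } q<n-1,\\
\kappa+1&\text{if } n-1\leq q<2n-3,\\
\min\{3,\kappa+1\}&\text{if } 2n-3\leq q<Q_n,\\
2&\text{if } Q_n\leq q<N_n,\\
2-2/n&\text{if } q=N_n.
\end{cases}
\]
If only fixed procedures are allowed, the same formula holds with $N_n$ in place of $Q_n$. Moreover, a fixed procedure that omits a best-worst pair has worst-case error at least $(\kappa+1-o(1))\epsilon$, whatever its budget.
\end{theorem}

Sections 4.1 and 4.2 prove the upper bounds, and Section 4.3 proves the lower bounds. Section 4.4 treats rounded answers and the nonlinear BWM.

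\subsection{Calculation of Weights from Best-Worst Pairs}
The two rules in this subsection do not use $\epsilon$, and their guarantees hold for every $\epsilon>0$.

\begin{proposition}\label{star}
The procedure that asks the $n-1$ pairs containing $w$ and returns $\hat x_i=\alpha_{iw}$ has worst-case error at most $(\kappa+1)\epsilon$.
\end{proposition}
\begin{proof}
Take $x_w=0$. For $\theta\in[0,1]$, let $s_i(\theta)=h^{-1}\big((1-\theta)h(x_i)+\theta h(\hat x_i)\big)$. Then $s_i\in[0,\ell]$ and $|s_i'|\leq\epsilon/h'(s_i)$. Since $|s_i-s_j|\leq\max\{s_i,s_j\}\leq\ell$,
\[
\left|\frac{d}{d\theta}h(s_i-s_j)\right|\leq\epsilon\left(\frac{h'(s_i-s_j)}{h'(s_i)}+\frac{h'(s_i-s_j)}{h'(s_j)}\right)\leq(1+\kappa)\epsilon.
\]
Integration over $[0,1]$ gives the result.
\end{proof}

With both vectors available, we locate each criterion from the extreme criterion that appears to be farther from it.

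\begin{definition}
The \emph{farther-anchor rule} returns the weights $v_i/\sum_{j\in C}v_j$, where
\begin{equation}\label{rule}
m_i=\med\big\{\sqrt{a_{bw}},\ \max\{a_{bi},a_{iw}\},\ a_{bw}\big\},\qquad
v_i=\begin{cases}m_i&\text{if }a_{iw}\geq a_{bi},\\ a_{bw}/m_i&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}

The rule gives $1=v_w\leq v_i\leq v_b=a_{bw}$. If $a_{bi}a_{iw}=a_{bw}$ for all $i$, then $v_i=a_{iw}$. The difficulty in its analysis is that errors may cause the nearer extreme to be chosen.

\begin{lemma}\label{hlemma}
Every deviation function has the following properties.
\begin{enumerate}[(a)]
\item $h(u)+h(v)\leq h(u+v)$ for $u,v\geq0$.
\item Let $u,v,\tau\geq0$ and $0\leq c\leq u+v$. If $h(u)\leq h(v)+\tau$, then $h(u-c)\leq h(v-c)+\tau$.
\item Let $d=\sum_k\sigma_ke_k$ and $\hat d=\sum_k\sigma_k\hat e_k$, where $\sigma_k\in\{1,-1\}$. If $|d|\leq e_k$ and $|\hat d|\leq\hat e_k$ for all $k$, then $|h(\hat d)-h(d)|\leq\sum_k|h(\hat e_k)-h(e_k)|$.
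\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $h$ is convex on $[0,\infty)$ and $h(0)=0$.

In (b) we may assume $u>v$. The integral of $h'$ over an interval of fixed length is a nondecreasing function of the absolute value of its midpoint. The midpoint of $[v-c,u-c]$ is no farther from $0$ than that of $[v,u]$, and (b) follows.

For (c), let $e_k(\theta)=(1-\theta)e_k+\theta\hat e_k$ and $d(\theta)=(1-\theta)d+\theta\hat d$. Then $|d(\theta)|\leq e_k(\theta)$ on $[0,1]$. Hence
\[
|h(\hat d)-h(d)|\leq\sum_k\int_0^1h'(e_k(\theta))\,|\hat e_k-e_k|\,d\theta=\sum_k|h(\hat e_k)-h(e_k)|.\qedhere
\]
\end{proof}

\begin{theorem}\label{three}
Let $x_w\leq x_i\leq x_b$ for all $i$, and let the numbers $a_{bi},a_{iw}\geq1$ be $\epsilon$-accurate for $x$. No upper bound on these numbers is required. Then the vector $\hat x_i=\log v_i$ given by \eqref{rule} satisfies $\Delta(\hat x,x)\leq3\epsilon$.
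\end{theorem}
\begin{proof}
Write $u\sim v$ if $|h(u)-h(v)|\leq\epsilon$. Put $T=x_b-x_w$, $\hat T=\alpha_{bw}$ and $\hat e_i=\log m_i\in[\hat T/2,\hat T]$.

Let the \emph{anchor} of $i$ be $w$ if $a_{iw}\geq a_{bi}$, and $b$ otherwise. In $\hat x$, criterion $i$ lies at distance $\hat e_i$ from its anchor. If $\hat e_i=\hat T/2$, this is true of both $b$ and $w$, and we redefine the anchor to be one whose distance from $i$ in $x$ is at least $T/2$. Let $e_i\in[0,T]$ be the distance in $x$ from $i$ to its anchor. We claim that
\begin{equation}\label{anchor}
\hat e_i\sim e_i,\qquad\text{and if }e_i<T/2,\text{ then }\hat e_i\sim s\text{ for every }s\in[e_i,T-e_i].
\end{equation}
We have $\hat T\sim T$, and also $\hat T/2\sim T/2$, because $h'(s/2)\leq h'(s)$. Maxima and medians commute with $h$ and change by at most $\epsilon$ when each argument does. Therefore
\[
\hat e_i\sim\med\{T/2,\max\{e_i,T-e_i\},T\}=\max\{e_i,T-e_i\}.
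\]
This proves \eqref{anchor} if $e_i\geq T/2$. If $e_i<T/2$, then $\hat e_i>\hat T/2$, so $\hat e_i\leq\max\{\alpha_{bi},\alpha_{iw}\}$. This maximum is the logarithm of the answer for $i$ and its anchor. Thus $h(T-e_i)-\epsilon\leq h(\hat e_i)\leq h(e_i)+\epsilon$. This proves \eqref{anchor} and also shows that
\begin{equation}\label{gap}
h(T-e_i)\leq h(e_i)+2\epsilon\quad\text{if }e_i<T/2.
\end{equation}
Now fix $i,j\in C$ with $e_i\leq e_j$. We distinguish two cases.

\medskip\noindent(i) \emph{The anchors differ.} Up to a common sign, the true and estimated differences are
\[
d=e_i+e_j-T,\qquad\hat d=\hat e_i+\hat e_j-\hat T,
\]
and $0\leq\hat d\leq\min\{\hat e_i,\hat e_j,\hat T\}$. If $d\geq0$, then $d\leq\min\{e_i,e_j,T\}$, and Lemma \ref{hlemma}(c) gives the bound $3\epsilon$.

Suppose that $d<0$, so that $e_i<T/2$. Let $c=\min\{e_i,\hat T-\hat e_i\}$. Then $0\leq c\leq e_j$ and $\hat d\leq\hat e_j-c$. By parts (b) and (a) of Lemma \ref{hlemma},
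\[
0\leq h(\hat d)-h(d)\leq\epsilon+h(e_j-c)+h(T-e_i-e_j)\leq\epsilon+h(T-e_i-c).
\]
It remains to show that $h(T-e_i-c)\leq2\epsilon$. If $c=e_i$, this follows from (a) and \eqref{gap}. Otherwise, let $A=\max\{\hat e_i-e_i,0\}\leq\hat T$. Then $h(A)\leq\epsilon$ by (a), and $T-e_i-c\leq T-\hat T+A$. Part (b), applied to $T$ and $\hat T$ with shift $\hat T-A$, gives $h(T-\hat T+A)\leq h(A)+\epsilon\leq2\epsilon$.

\medskip\noindent(ii) \emph{The anchors coincide.} Up to a common sign, the differences are $d=e_j-e_i\geq0$ and $\hat d=\hat e_j-\hat e_i$, and $|\hat d|\leq\hat T/2\leq\min\{\hat e_i,\hat e_j\}$. Let $s=\max\{e_i,e_j/2\}$. Then $\hat e_i\sim s$ by \eqref{anchor}, and $0\leq e_j-s\leq\min\{s,e_j\}$. Lemma \ref{hlemma}(c) gives
\[
|h(\hat d)-h(e_j-s)|\leq2\epsilon.
\]
If $s=e_i$, we are done. Otherwise $e_i<T/2$, and the last inequality gives $h(\hat d)\leq h(d)+2\epsilon$.

For the other direction, let $u=\max\{\hat e_i,T-e_i\}$. By \eqref{anchor} and \eqref{gap}, $h(u)\leq h(e_i)+2\epsilon$. Since $e_j\leq T\leq u+e_i$, part (b) gives $h(u-e_j)\leq h(e_i-e_j)+2\epsilon$. As $h$ is odd,
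\[
h(d)\leq h(e_j-u)+2\epsilon\leq h(e_j-\hat e_i)+2\epsilon.
\]
Finally, $h(e_j-\hat e_i)\leq h(\hat d)+\epsilon$. This is clear if $e_j\leq\hat e_j$. Otherwise it follows from (b), since $\hat e_i\leq\hat T\leq e_j+\hat e_j$. Hence $h(d)\leq h(\hat d)+3\epsilon$.
\end{proof}

\subsection{Calculation of Weights from Further Comparisons}
The next procedure first locates the criteria roughly, and then compares the upper half of the range with the lower half. A \emph{split} is a partition $C=U\cup V$ with $b\in U$ and $w\in V$. A pair is \emph{crossing} if it has one member in each class.

\medskip\noindent\textbf{Step 1:} Choose $c\in D$, and ask $\{i,c\}$ for all $i\in D\setminus\{c\}$. Put $z_i=\alpha_{ic}$ for $i\in D$.

\medskip\noindent\textbf{Step 2:} Let $i_0$ and $i_1$ minimize and maximize $z_i$ over $D$. Ask $\{b,i_0\}$ and $\{i_1,w\}$, and put $z_b=z_{i_0}+\alpha_{bi_0}$ and $z_w=z_{i_1}-\alpha_{i_1w}$. Then replace $z_b$ and $z_w$ by the largest and the smallest of the $n$ numbers obtained, and translate $z$ so that $z_b=-z_w$.

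\medskip\noindent\textbf{Step 3:} Let $U=\{b\}\cup\{i\in D:z_i\geq0\}$ and $V=C\setminus U$. Ask all crossing pairs that have not been asked.

\begin{proposition}\label{count}
Steps 1--3 ask at most $Q_n$ pairs.
\end{proposition}
\begin{proof}
If $D$ lies in one class, then $n-1$ crossing pairs and $n-2$ other pairs are asked. Otherwise $i_0\in V$ and $i_1\in U$, so both pairs of Step 2 are crossing. If the class of $c$ has $p$ members, then Step 1 asks $p-2$ non-crossing pairs. The total is
\[
p(n-p)+p-2=p(n+1-p)-2\leq\lfloor(n+1)^2/4\rfloor-2.\qedhere
\]
\end{proof}

We must now find one vector that estimates all ratios well at the same time. The Potential Theorem reduces this to an inequality for cycles. A \emph{cycle} is a sequence of distinct criteria $i_1,\ldots,i_k$, $k\geq2$, with $i_{k+1}=i_1$.

\begin{proposition}\label{cycle}
Let $(U,V)$ be a split, and let $0\leq r_i\leq r_b=r_w$ for all $i\in C$. Let $f:[0,\infty)\to[0,\infty)$ be nonincreasing. Suppose that $\mu:C\times C\to\mathbb R$ satisfies $\mu(i,k)\leq\mu(i,j)+\mu(j,k)$ for all $i,j,k$, and
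\[
\mu(i,j)+\mu(j,i)\leq2f(r_i+r_j)\quad\text{for all crossing pairs }\{i,j\}.
\]
Then every cycle satisfies
\begin{equation}\label{cycleineq}
\sum_{s=1}^k\mu(i_s,i_{s+1})\leq2\sum_{s=1}^kf(r_{i_s}+r_{i_{s+1}}).
\end{equation}
\end{proposition}
\begin{proof}
The cost of a walk is the sum of $\mu$ over its steps. By induction on $k$, we construct walks $W_s$ from $i_s$ to $i_{s+1}$, using crossing pairs only, such that
\begin{enumerate}[(a)]
\item every criterion $p$ on $W_s$ has $r_p\geq\min\{r_{i_s},r_{i_{s+1}}\}$;
\item the total cost of the walks is at most the right side of \eqref{cycleineq}.
\end{enumerate}
The triangle inequality then gives \eqref{cycleineq}.

Let $k=2$, with cycle $i,j$. If $\{i,j\}$ is crossing, take the two direct steps. Otherwise, route both walks through the member $o$ of $\{b,w\}$ in the other class. The cost is at most $2f(r_i+r_o)+2f(r_j+r_o)\leq4f(r_i+r_j)$.

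Let $k\geq3$. Choose a member $v$ of the cycle with least $r_v$, and let $i$ and $j$ be its predecessor and successor. Put $\rho=\min\{r_i,r_j\}$ and $\rho'=\max\{r_i,r_j\}$. Apply the induction hypothesis to the cycle without $v$. Since $i\neq j$, its walk from $i$ to $j$ meets both classes. It therefore contains a criterion $p$ outside the class of $v$, and $r_p\geq\rho$ by (a). Cut this walk at $p$ to form the walks
\[
i\to\cdots\to p\to v\qquad\text{and}\qquad v\to p\to\cdots\to j.
\]
Property (a) holds for them because $r_v\leq\rho$. The total cost increases by $\mu(p,v)+\mu(v,p)\leq2f(r_v+\rho)$. The right side of \eqref{cycleineq} increases by
\[
2f(r_v+\rho)+2f(r_v+\rho')-2f(\rho+\rho')\geq2f(r_v+\rho).
\]
Thus (b) is preserved.
\end{proof}

\begin{theorem}\label{two}
We have $R(Q_n,\epsilon)\leq(2+o(1))\epsilon$ and $R(N_n,\epsilon)\leq(2-2/n+o(1))\epsilon$.
\end{theorem}
\begin{proof}
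Carry out Steps 1--3. For the second bound, ask all remaining pairs as well. Let $P$ be the set of admissible vectors for which all answers are $\epsilon$-accurate. It contains the true vector and is compact modulo translations. Put
\[
\mu(i,j)=\max_{y\in P}(y_i-y_j).
\]
This function satisfies the triangle inequality.

The pairs of Steps 1 and 2 form a spanning tree. For $y\in P$, each $\alpha_{ij}$ is within $\epsilon/h'(0)$ of $y_i-y_j$, and $y_b$ and $y_w$ are the extreme coordinates of $y$. Hence $y_i-y_j=z_i-z_j+O(\epsilon)$ for all $i,j$.

Let $\gamma$ be the maximum of $h'(s)/h'(s')$ over $s,s'\in[-\ell-1,\ell+1]$ with $|s-s'|\leq\sqrt\epsilon$. By uniform continuity, $\gamma=1+o(1)$. Put $f(s)=\gamma\epsilon/h'(s)$ and $f_{ij}=f(|z_i-z_j|)$. For an asked pair, $h(y_i-y_j)$ varies by at most $2\epsilon$ over $P$. For small $\epsilon$, the mean value theorem gives
\begin{equation}\label{width}
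\mu(i,j)+\mu(j,i)\leq2f_{ij}\quad\text{for every asked pair.}
\end{equation}
We claim that every cycle satisfies
\begin{equation}\label{K}
\sum_s\mu(i_s,i_{s+1})\leq K\sum_sf_{i_si_{s+1}},
\end{equation}
with $K=2$ after Steps 1--3, and with $K=2-2/n$ if all pairs are asked.

In the first case, take $r_i=|z_i|$. Then $|z_i-z_j|\leq r_i+r_j$, with equality for crossing pairs. So \eqref{K} follows from \eqref{width} and Proposition \ref{cycle}.

In the second case, rotate the cycle so that $f_{i_ki_1}$ is its largest term. Since $\mu(i_k,i_1)\leq\sum_{s<k}\mu(i_{s+1},i_s)$, inequality \eqref{width} bounds the left side of \eqref{K} by
\[
2\sum_{s<k}f_{i_si_{s+1}}\leq\Big(2-\frac2k\Big)\sum_{s\leq k}f_{i_si_{s+1}}.
\]
As $k\leq n$, the claim follows.

By \eqref{K}, the lengths $Kf_{ij}-\mu(i,j)$, $i\neq j$, have no negative cycle. The Potential Theorem gives a vector $\hat x$ with $\hat x_j-\hat x_i\leq Kf_{ij}-\mu(i,j)$, and the procedure returns it. For every $y\in P$, we get $(y_i-y_j)-(\hat x_i-\hat x_j)\leq Kf_{ij}$. Exchanging $i$ and $j$ gives the same bound for the absolute value. By the mean value theorem, $\Delta(\hat x,y)\leq K\gamma^2\epsilon$ for small $\epsilon$.
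\end{proof}

The set $P$ is defined by bounds on differences. Both $\mu$ and $\hat x$ can therefore be found by shortest-path computations.

\subsection{Lower Bounds}
For a run of a procedure, let $G$ be the graph on $C$ formed by the asked pairs. Given a split, let $G^\times$ be the graph on $C$ formed by the asked crossing pairs. The graph of all crossing pairs is connected. Consequently, every disconnected graph on $C$ has a crossing pair whose members lie in different components.

\begin{lemma}\label{adversary}
Suppose that each split is assigned a table of answers to all pairs, subject to two conditions. The answer to a non-crossing pair depends only on the pair. The answer to a crossing pair depends only on the pair and on which member lies in $U$. Consider a procedure with budget $q$.
\begin{enumerate}
\item If $q\leq2n-4$, there is a split on whose table $G^\times$ is disconnected.
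\item If $q<\lfloor(n+1)^2/4\rfloor-2$, there is a split on whose table some crossing pair is not asked.
\end{enumerate}
\end{lemma}
\begin{proof}
We maintain a partition of $C$ into blocks, starting with singletons. If an asked pair joins the block of $b$ to the block of $w$, we give the crossing answer. Otherwise we give the non-crossing answer and, if the two blocks are distinct, merge them. The answers given agree with the table of every split whose classes are unions of blocks. No asked pair leaves a block that contains neither $b$ nor $w$. So, if the procedure stops while such a block exists, then $G$ is disconnected and both conclusions hold.

For statement 1, we may thus assume that $n-2$ merges take place. Then $G^\times$ has at most $q-(n-2)\leq n-2$ edges and is disconnected.

For statement 2, put $k=\lceil n/2\rceil-2$ and $r=\lfloor n/2\rfloor$. Then
\[
\lfloor(n+1)^2/4\rfloor-2=r(n-r)+k.
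\]
Follow the strategy until $k$ merges have taken place. At that moment, the blocks of $b$ and $w$ have sizes $\beta,\omega\leq k+1\leq r$. There are $n-k-2=r$ other blocks. Let their sizes be $s_1\leq\cdots\leq s_r$, with sum $n-\beta-\omega\leq2r-1$.

For each $j$ we have $s_j\leq1+s_1+\cdots+s_{j-1}$. Otherwise $s_j\geq j+1$, and the sum would be at least $(j-1)+(j+1)+2(r-j)=2r$. By induction on $j$, every integer from $0$ to $s_1+\cdots+s_j$ is the sum of some of $s_1,\ldots,s_j$. Since $0\leq r-\beta\leq n-\beta-\omega$, there is a split into unions of blocks with $|U|=r$.

Answer all later questions from the table of this split. At least $k$ asked pairs are non-crossing. So at most $q-k<r(n-r)=|U||V|$ crossing pairs are asked.
\end{proof}

For the rest of this subsection, put $\delta=\sqrt\epsilon$ and assume $4\delta<\ell$. To a split we assign the vector
\begin{equation}\label{twolevel}
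z_w=0,\qquad z_i=\delta\ \ (i\in V\cap D),\qquad z_i=\ell-2\delta\ \ (i\in U\cap D),\qquad z_b=\ell-\delta,
\end{equation}
and the table $\alpha_{ij}=z_i-z_j$. These tables satisfy the conditions of Lemma \ref{adversary}.

\begin{proposition}\label{split}
Run a procedure on the table \eqref{twolevel} of a split. Its worst-case error is at least $(K-o(1))\epsilon$ in each of the following cases.
\begin{enumerate}
\item $G$ is disconnected, and $K$ is any fixed positive number.
\item $G^\times$ is disconnected, and $K=\kappa+1$.
\item Some crossing pair is not asked, and $K=\min\{3,\kappa+1\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Give the crossing edges of $G$ length $1$ and its other edges length $\kappa$. A path from $U$ to $V$ contains an odd number of crossing edges. If it also contains a non-crossing edge, its length is at least $\kappa+1$. It follows in each case that some $i\in U$ and $j\in V$ are at distance at least $K$ in $G$.

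Let $u_k$ be the minimum of $K$ and the distance from $j$ to $k$. Then $u_j=0$, $u_i=K$, and $u$ changes along each edge by at most its length. Put
\[
\theta=\frac{h'(0)}{h'(2\delta)}\leq1,\qquad x^\pm=z\pm\frac{\theta\epsilon}{h'(\ell)}\,u.
\]
For small $\epsilon$, passing from $z$ to $x^\pm$ changes each difference of coordinates by at most $\delta$. So both vectors are admissible.

All answers given are $\epsilon$-accurate for both vectors. Indeed, on a crossing edge the deviation is at most $h'(\ell)\cdot\theta\epsilon/h'(\ell)\leq\epsilon$. On a non-crossing edge the differences lie in $[-2\delta,2\delta]$, so the deviation is at most $h'(2\delta)\cdot\theta\epsilon\kappa/h'(\ell)=\epsilon$.

Since $x_i^\pm-x_j^\pm\geq\ell-4\delta$,
\[
h(x_i^+-x_j^+)-h(x_i^--x_j^-)\geq2K\theta\epsilon\,\frac{h'(\ell-4\delta)}{h'(\ell)}=2(K-o(1))\epsilon.
\]
The returned vector errs by at least half of this for $x^+$ or for $x^-$.
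\end{proof}

\begin{proposition}\label{flat}
Every procedure has worst-case error at least $(2-2/n-o(1))\epsilon$. If its budget is less than $N_n$, its worst-case error is at least $(2-o(1))\epsilon$.
\end{proposition}
\begin{proof}
Let $z_w=0$, $z_b=2\delta$ and $z_i=\delta$ for $i\in D$. Put $\eta=\epsilon/h'(3\delta)$, and take $\epsilon$ so small that $2\eta\leq\delta$. The vectors below change each difference of $z$ by at most $2\eta$. They are therefore admissible, with all differences in $[-3\delta,3\delta]$. Let $E$ be the worst-case error, and note that $\eta h'(0)=(1-o(1))\epsilon$.

For the first statement, give the answers $\alpha_{ij}=z_i-z_j+\eta$ for $i<j$. For $1\leq k\leq n$, let $x^{(k)}$ be obtained by adding $2\eta$ to the first $k$ coordinates of $z$. The answers are $\epsilon$-accurate for every $x^{(k)}$. Let $\hat x$ be the returned vector, and put $y=\hat x-z$. Since $h'\geq h'(0)$, comparison with $x^{(k)}$ for $k<n$ and with $x^{(n)}$ gives
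\[
y_k-y_{k+1}\geq2\eta-\frac{E}{h'(0)}\quad(k<n),\qquad y_n-y_1\geq-\frac{E}{h'(0)}.
\]
Adding these inequalities yields $E\geq(2-2/n)\eta h'(0)$.

For the second statement, give the answers $\alpha_{kl}=z_k-z_l$, and let $\{i,j\}$ be a pair that is not asked. Put $u_i=1$, $u_j=-1$, and $u_k=0$ otherwise. The answers given are $\epsilon$-accurate for both $z+\eta u$ and $z-\eta u$. On the pair $\{i,j\}$, the values of $h$ for these vectors differ by at least $4\eta h'(0)$. Hence $E\geq2\eta h'(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bounds are Proposition \ref{star} and Theorems \ref{three} and \ref{two}. All except the bound for budget $Q_n$ are attained by fixed procedures.

If $q<n-1$, then $G$ is disconnected, and case 1 of Proposition \ref{split} applies for every $K$. The lower bounds in the second and third ranges follow from the two statements of Lemma \ref{adversary}, combined with cases 2 and 3 of Proposition \ref{split}. The last two lower bounds are Proposition \ref{flat}.

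Now consider a fixed procedure that omits a pair. If the pair is $\{i,w\}$, take $V=\{w\}$, and if it is $\{b,i\}$, take $U=\{b\}$. In either case $i$ is isolated in $G^\times$, and Proposition \ref{split} gives the lower bound $\kappa+1$. If the pair lies in $D$, take a split for which it is crossing. This gives the lower bound $\min\{3,\kappa+1\}$.
\end{proof}

\subsection{Rounded Answers and the Nonlinear BWM}
Theorem \ref{main} concerns real-valued answers and small errors. The threshold $2n-3$ also appears on long integer scales when rounding is the only source of error.

\begin{theorem}\label{rounded}
Let $h$ be the absolute deviation, and let $S\geq2$ be an integer. Suppose that the DM has admissible weights and rounds each ratio $w_i/w_j\geq1$ to the nearest integer, with halves rounded down. Then the farther-anchor rule has error at most $3/2$. Every procedure with budget $2n-4$ has error greater than $S/11$ for some admissible weights.
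\end{theorem}
\begin{proof}
The first statement is Theorem \ref{three} with $\epsilon=1/2$.

For the second, let $\delta=\frac12\log\frac32$. To a split, assign the vector with $z_w=0$, $z_b=\ell$, $z_i=\delta$ on $V\cap D$ and $z_i=\ell-\delta$ on $U\cap D$, together with its table of rounded answers. Every non-crossing pair has answer $1$, and Lemma \ref{adversary} gives a split for which $G^\times$ is disconnected. We form $z'$ by translating one component of $G^\times$.

If some component contains neither $b$ nor $w$, choose a member $i$ of it. Raise the component by $\delta$ if $i\in U$, and lower it by $\delta$ if $i\in V$. Then $w_i/w_w$ or $w_b/w_i$, respectively, changes from $Se^{-\delta}$ to $S$. If there is no such component, then $b$ and $w$ lie in different components. Lower the component of $b$ by $\delta$, so that $w_b/w_w$ changes from $S$ to $Se^{-\delta}$.

In both cases $z'$ is admissible, the asked crossing ratios are unchanged, and all ratios within a class are at most $e^{2\delta}=3/2$. So $z$ and $z'$ produce the same answers. For one of them, the error is at least $S(1-\sqrt{2/3})/2>S/11$.
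\end{proof}

Next we show that the nonlinear model does not attain the optimal constant $3$. This applies to every way of selecting among its optima, including the secondary objective of \cite{wu,rk}.

\begin{proposition}\label{nl}
Let $h$ be the absolute deviation, $n\geq4$ and $S>2$.
\begin{enumerate}
\item For $\epsilon$-accurate answers, every optimal weight set of \eqref{nonlinear} in which $b$ has the largest weight and $w$ the smallest has error at most $6\epsilon$.
\item Every procedure that returns an optimal weight set of \eqref{nonlinear} has worst-case error at least $\big(\frac{6S}{S+2}-o(1)\big)\epsilon$, where $\frac{6S}{S+2}>3$.
\end{enumerate}
\end{proposition}
\begin{proof}
The true weights give \eqref{nonlinear} a value at most $\epsilon$, so $\epsilon^*\leq\epsilon$. The best-worst ratios of a weight set as in statement 1 are thus at least $1$ and $2\epsilon$-accurate. Applied to these ratios, rule \eqref{rule} returns the same weight set. Statement 1 now follows from Theorem \ref{three}.

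For statement 2, fix $r>1$ such that $p=S/r>r+1$. Let the true weights be proportional to $S$ for $b$, to $1$ for $w$, to $p$ for one criterion $i\in D$, and to $r$ for all other criteria. Let the DM report $a_{bw}=S-\epsilon$, and report the best-worst ratios $p$ and $r$ as $p+\epsilon$ and $r-\epsilon$. For small $\epsilon$, these answers lie in $[1,a_{bw}]$, and $(p+\epsilon)(r-\epsilon)<S-\epsilon$. By \eqref{rkformula},
\begin{equation}\label{tight}
(p+\epsilon+\epsilon^*)(r-\epsilon+\epsilon^*)=S-\epsilon-\epsilon^*.
\end{equation}
Expanding gives $\sigma:=\epsilon+\epsilon^*=2p\epsilon/(p+r+1)+O(\epsilon^2)$.

For an optimal weight set and $k\in D$, the product $(w_b/w_k)(w_k/w_w)$ is at most the left side of \eqref{tight}, while $w_b/w_w$ is at least the right side. So all three ratios attain their bounds. For $j\in D\setminus\{i\}$, the computed value of $w_i/w_j$ is therefore $(p+\sigma)^2/(S-\sigma)$, and its error is
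\[
\frac{(p+\sigma)^2}{S-\sigma}-\frac{p^2}{S}=\Big(\frac2r+\frac1{r^2}\Big)\frac{2p}{p+r+1}\,\epsilon+O(\epsilon^2).
\]
The coefficient of $\epsilon$ tends to $6S/(S+2)$ as $r\to1$.
\end{proof}

\subsection{Numerical Examples}
We return to the examples of Section 3, for which Theorem \ref{three} guarantees an error of at most $1.5$.

\medskip\noindent\textbf{Example 1:} Here $m_2=m_3=6$, so $v=(8,6,4/3,1)$. Table \ref{t1} compares the three estimates.

\begin{table}[ht]
\centering
\caption{Weights and errors for Example 1\label{t1}}
\begin{tabular}{lccccc}
\toprule
&$w_1$&$w_2$&$w_3$&$w_4$&Error $\Delta$\\
\midrule
True weights&0.5100&0.3400&0.0900&0.0600&--\\
$A_w$ alone&0.5000&0.3750&0.0625&0.0625&2.3333\\
Nonlinear BWM&0.4776&0.3843&0.0765&0.0616&1.2459\\
Farther-anchor rule&0.4898&0.3673&0.0816&0.0612&0.7222\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Example 2:} Here $v=(9,8,9/8,1)$, so the estimate of $w_2/w_3$ is $64/9$. The errors for the two weight sets are $1.3889$ and $0.8611$. The first is $2.78\epsilon$, so the bound of Theorem \ref{three} is nearly reached on the Saaty scale itself.

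\section{Application to Questionnaire Design}
Table \ref{t2} lists the thresholds of Theorem \ref{main} for the absolute deviation and $S=9$. For $n\geq6$, the best-worst pairs with the farther-anchor rule are optimal in the small-error limit among all procedures with budget less than $Q_n$. For $n=4$ and $n=5$, an adaptive procedure attains the constant $2$ with the budget of BWM. By Proposition \ref{nl}, the constant of the nonlinear model is at least $54/11\approx4.91$.

\begin{table}[ht]
\centering
\caption{Least budget for worst-case error at most $(K+o(1))\epsilon$, with $S=9$\label{t2}}
\begin{tabular}{lcccccc}
\toprule
&$n=4$&$n=5$&$n=6$&$n=7$&$n=9$&$n=15$\\
\midrule
$K=10$&3&4&5&6&8&14\\
$3\leq K<10$&5&7&9&11&15&27\\
$2\leq K<3$&5&7&10&14&23&62\\
$2-2/n\leq K<2$&6&10&15&21&36&105\\
\bottomrule
\end{tabular}
\end{table}

The study of barriers to energy efficiency in \cite{rk} consists of seven weighting problems, of sizes $6,5,6,3,4,4,5$. Suppose that each problem receives its own budget. One vector per problem takes $26$ comparisons in total and gives the constant $10$ for the local weight ratios. BWM takes $45$ and gives at most $3$ with rule \eqref{rule}. The procedure of Section 4.2 takes at most $47$ and gives at most $2$. Fixed questionnaires need all $65$ comparisons to bring every constant below $3$.

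\section{Conclusions and Future Directions}
For small bounded errors, we have determined the worst-case accuracy of deterministic pairwise comparison procedures for every budget. When $\kappa>2$, as for absolute errors on the range of each scale considered in \cite{rk}, the budget $2n-3$ of BWM is the first at which any procedure improves on a single reference vector. The best-worst pairs are then the only fixed questionnaire of that size which does so. For $n\geq6$, the next improvement comes at $\lfloor(n+1)^2/4\rfloor-2$ comparisons. For multiplicative errors, in contrast, $n-1$ comparisons have the same limiting worst-case accuracy as any number short of the complete matrix. The worst-case argument for BWM thus depends on large ratios being judged with smaller relative error than small ones, which can be tested empirically.

Three problems remain open. The first is to find the least expected number of comparisons for randomized procedures. The second is to treat error measures for which $h$ is not convex on $[0,\infty)$. The third is to determine the trade-off for independent random errors, where further comparisons also help through averaging.

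\end{document}
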